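# Nearly Linear-Time Support Vector Machines in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a kernel support vector machine (SVM) on $N$ points to high accuracy requires almost quadratic time in dimension $\omega(\log N)$, under the Strong Exponential Time Hypothesis. In low dimension, even in the plane, existing almost linear-time guarantees need a kernel matrix of small numerical rank. We remove this restriction. We give a deterministic algorithm which uses $NL^{O(d)}$ arithmetic operations in dimension $d$. Here $L$ is the sum of $d$ and the logarithms of $N$, the penalty, the inverse bandwidth and the inverse accuracy. The algorithm applies to arbitrary point sets, to Gaussian, Laplace, Matérn and rational quadratic kernels, and to every convex Lipschitz loss. It combines an interior point method which changes one observation at a time with a factorization of its linear systems across scales. The cost is nearly linear in fixed dimension, and $N^{1+o(1)}$ for $d=o(\log N/\log\log N)$ when $L$ is polylogarithmic.

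## 1 Introduction

Given points $x_1,\dots,x_N\in[0,1]^d$, convex losses $\ell_i$, and a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, a kernel machine minimizes

$$P(f)=\tfrac12\|f\|_{\mathcal H}^2+\sum_{i=1}^N\ell_i(f(x_i)).\tag{1}$$

The SVM (Cortes and Vapnik, 1995) has $\ell_i(v)=U\max(0,1-y_iv)$, with labels $y_i=\pm1$ and a penalty $U$. First-order methods need a number of iterations polynomial in $U$ and in the inverse accuracy $1/\varepsilon$ (Shalev-Shwartz et al., 2011). Interior point methods depend logarithmically on both, but cost at least $N^2$ on a dense matrix. In dimension $\omega(\log N)$ this is essentially unavoidable under the Strong Exponential Time Hypothesis (SETH), as shown by Backurs, Indyk and Schmidt (2017).

Faster high-accuracy algorithms replace the kernel matrix by one of low rank (Fine and Scheinberg, 2001). Gu, Song and Zhang (2025) obtain a cost nearly linear in $N$ and polynomial in the rank. This gives almost linear time for Gaussian kernels whose bandwidth is not much smaller than the diameter of the data. It does not do so for the polynomially small bandwidths used to obtain fast learning rates (Steinwart and Scovel, 2007). Nor does it cover Laplace and Matérn kernels, whose matrices can have full numerical rank. To our knowledge, it has remained open whether these SVMs can be trained to high accuracy in almost linear time, even for $d=2$. We show that they can.

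An interior point method solves a sequence of weighted regression problems. The weights range over many orders of magnitude, and changing one of them can move the solution everywhere. We write the Gaussian field associated with each regression as a product of conditional laws, from coarse to fine scales. Each conditional law is local at its own scale, whatever the points and the weights. A change of one weight therefore modifies only a small part of each factor.

Section 2 reduces training to changes of one observation at a time. Section 3 shows how to perform each change in polylogarithmic time, and Section 4 combines the two. Our contributions are the following.

- A deterministic algorithm which minimizes (1) to accuracy $\varepsilon$, for $U$-Lipschitz convex losses and bandwidth $h$, in $N\,(d+\log(2NU/h\varepsilon))^{O(d)}$ operations (Theorem 4). No assumption is made on the points or the labels.
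- A path-following method for convex quadratic programs on a box, which uses $O(N)$ single-site updates per sweep and polylogarithmically many sweeps (Theorem 1). Its iterate always solves one explicit regression problem, so the errors of an approximate solver do not accumulate.

## 2 Training and Path Following for Kernel Machines

### 2.1 Kernel Machines

We count operations on real numbers: arithmetic, comparisons, elementary functions and evaluations of a loss. The letter $C$ denotes universal constants, and $L_0$ is a sufficiently large universal constant.

**Kernels.** An *$L$-mixture* is a kernel

$$k(x,y)=\sum_{m=1}^{L}\pi_m\,e^{-|x-y|^2/2\sigma_m^2},\qquad \pi_m\ge0,\quad\sum_m\pi_m\le1,\quad\sigma_m\in[2^{-L},\infty].$$

A profile $\kappa$ with $\kappa(0)=1$ is *admissible* if, for each integer $t\geq2$, one can compute in $t^{O(1)}$ operations a $t^{O(1)}$-mixture which is uniformly within $2^{-t}$ of $\kappa(|x-y|)$. The Gaussian profile is admissible. So are the rational quadratic and Matérn profiles of every fixed order, including the Laplace profile (Lemma 11). We consider kernels $k(x,y)=\kappa(|x-y|/h)$ with $0<h\le1$, and write $K=(k(x_i,x_{i'}))_{i,i'}$.

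**Hinge losses and duality.** General losses will be reduced to

$$\ell_i(v)=\max(0,e_i-c_iv),\qquad|c_i|,|e_i|\le U,\tag{2}$$

where points may be repeated. Let $A_{ii'}=c_ic_{i'}K_{ii'}$. For $\alpha\in[0,1]^N$, set

$$f_\alpha=\sum_ic_i\alpha_i\,k(x_i,\cdot),\qquad\Psi(\alpha)=\tfrac12\alpha^\top A\alpha-e^\top\alpha .$$

Since $\ell_i(v)\ge\alpha_i(e_i-c_iv)$, every $f$ satisfies $P(f)\ge-\Psi(\alpha)$. Hence $P(f_\alpha)-\min P$ is at most

$$\mathrm{gap}(\alpha)=P(f_\alpha)+\Psi(\alpha)=\sum_i\big[\max(0,(e-A\alpha)_i)-\alpha_i(e-A\alpha)_i\big].\tag{3}$$

**Linearized barriers.** Let $\phi(a)=-\log a-\log(1-a)$. A *state* assigns to each site $i$ an anchor $a_i\in(0,1)$ and a level $\mu_i>0$. Its *solution* is the unique $\alpha\in\mathbb R^N$ such that

$$(A\alpha)_i-e_i+s_i(\alpha_i)=0,\qquad s_i(t)=\mu_i\big[\phi'(a_i)+\phi''(a_i)(t-a_i)\big].\tag{4}$$

The *deviation* of site $i$ is $\phi''(a_i)^{1/2}|\alpha_i-a_i|$.

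Equation (4) is a weighted kernel regression. Put

$$H_i=\mu_i\phi''(a_i),\qquad\beta_i=a_i+\frac{e_i-\mu_i\phi'(a_i)}{H_i},\qquad w_i=\frac{c_i^2}{H_i},\qquad b_i=c_i\beta_i,$$

and $W=\mathrm{diag}(w)$. The vector of fitted values $\mathbf f=(f_\alpha(x_i))_i$ then satisfies

$$\mathbf f=K(I+WK)^{-1}b,\qquad\alpha_i=\beta_i-c_i\mathbf f_i/H_i.\tag{5}$$

### 2.2 Single-Site Updates and Their Number

**Sweeps.** Fix an integer $L\ge L_0$ with $8N\le2^L$, and set

$$\delta=L^{-3},\qquad\zeta=5L\delta^2 .$$

A state is *safe* if all deviations are at most $4\delta$. It is *centered at level $\mu$* if all levels equal $\mu$ and all deviations are at most $\delta+\zeta$.

The algorithm only knows estimates $\hat\alpha_i$ of the solution. They are *accurate* if $\phi''(a_i)^{1/2}|\hat\alpha_i-\alpha_i|\le\zeta$ for all $i$. The estimated deviation of site $i$ is $\phi''(a_i)^{1/2}|\hat\alpha_i-a_i|$.

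A *sweep* at level $\mu$ does the following for $i=1,\dots,N$.

1. *Scheduled update.* Set $a_i\leftarrow\hat\alpha_i$ and $\mu_i\leftarrow(1-\delta^2)\mu$.
2. *Repairs.* While some estimated deviation exceeds $\delta$, take a site $i'$ where it is largest and set $a_{i'}\leftarrow\hat\alpha_{i'}$.

The solution and its estimates change after each update. The *time* $\tau$ is the number of updates of either kind made so far in the sweep.

**Theorem 1.** *Let $A$ be any positive semidefinite matrix, and start a sweep from a state centered at level $\mu$. Suppose that the estimates are accurate at each time $\tau\le4N$ such that the states at times $0,\dots,\tau$ are safe. Then every state of the sweep is safe, and the sweep ends after fewer than $4N$ updates in a state centered at level $(1-\delta^2)\mu$. Furthermore, the solution of a state centered at level $\mu$ lies in $(0,1)^N$ and satisfies $\mathrm{gap}(\alpha)\le2N\mu$.*

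The proof is in Appendix C. One repair can trigger others, and a site can drift while it waits for its turn. Both effects are controlled by a single estimate: $n$ updates move the solution by $O(\delta^2\sqrt n)$ in a truncated barrier metric, regardless of the conditioning of $A$.

Reducing $\mu$ by a factor $2^{O(L)}$ thus takes $O(NL^7)$ updates. It remains to perform these updates, and to keep accurate estimates, without ever scanning all sites during a sweep.

## 3 Multiscale Kernel Regression

### 3.1 Scale Separation and Conditional Fields

**Splitting the kernel.** Write an $L$-mixture as $k=k_0+\dots+k_L$. The term $k_0$ collects the widths $\sigma_m\ge1$. For $j\ge1$, the term $k_j$ collects the widths in $[2^{-j},2^{1-j})$. On each dyadic cell of side $2^{-j}$, the kernel $k_j$ is very close to a polynomial of low degree.

**Conditional factorization.** Take independent Gaussian fields with covariances $k_0,\dots,k_L$, and let $F_j$ be the sum of the first $j+1$ of them. Reweight their law by

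$$\exp\sum_i\big(b_iF_L(x_i)-\tfrac12w_iF_L(x_i)^2\big).$$

The mean of $F_L$ at the data points is then the vector $\mathbf f$ in (5). The partial sums remain a Markov chain:

$$p(F_0,\dots,F_L)=p(F_0)\prod_{j=1}^Lp(F_j\mid F_{j-1}).\tag{6}$$

Given $F_{j-1}$, the remaining field has covariance $K'(I+WK')^{-1}$ at the data points, where $K'$ is the matrix of $k_j+\dots+k_L$. The next theorem shows that it is local.

**Theorem 2.** *Let $K'$ be the matrix, on any $N\le2^L$ points, of an $L$-mixture whose widths are at most $\sigma<\infty$. If $0\le w_i\le2^L$ for all $i$, then*

$$\big|(I+WK')^{-1}_{ii'}\big|\le2^{2L+3}\exp\Big(-\frac{|x_i-x_{i'}|}{2\sigma\sqrt L}\Big).$$

The proof is in Appendix D.1. For a general banded matrix, the decay length of the inverse grows like the square root of the condition number (Demko, Moss and Smith, 1984). That would be exponential in $L$ here. Theorem 2 gives a length of order $\sigma\sqrt L$, which remains useful for the extreme weights at the end of the central path.

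**Related work.** Coarse-to-fine Markov models and their two-pass smoothers go back to Chou, Willsky and Benveniste (1994). Guth, Coste, De Bortoli and Mallat (2022) factorize an ill-conditioned stationary field into conditional laws across scales, each of which can be sampled with the same number of steps. Equation (6) is a factorization of this type, for a posterior with arbitrary sites and weights. Kernel splitting and nested polynomial interpolation are standard in fast summation (Fong and Darve, 2009; Jiang and Greengard, 2025). The exponential weights in the proof of Theorem 2 are due to Combes and Thomas (1973).

For linear systems, Schäfer, Sullivan and Owhadi (2021) and Schäfer, Katzfuss and Owhadi (2021) obtain nearly linear algorithms from the decay of conditional covariances. Their theorems concern Green's functions of elliptic operators and homogeneously distributed points. The second paper also proposes a treatment of diagonal noise, and leaves the corresponding decay unproved. Theorem 2 allows arbitrary points and arbitrary diagonal weights, both of which we need.

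Lazy updates in interior point methods originate with Karmarkar (1984). Their robust versions (Cohen, Lee and Song, 2019; Dong, Lee and Ye, 2021; Gu, Song and Zhang, 2025) accumulate dense steps guided by a potential function. We borrow from this literature the detection of large changes over dyadic time intervals, by descent in a tree; see Dong, Lee and Ye (2021) and Lee and Vempala (2021). Our sweeps need no accumulated steps, and our descent is deterministic.

### 3.2 Updates and Accuracy for Arbitrary Weights

**Theorem 3.** *Let $L\ge\max(L_0,d)$ and $N\le2^L$, and let $k$ be an $L$-mixture. Consider inputs with $0\le w_i\le2^L$ and $|b_i|\le2^L$. There is a deterministic data structure, built in $NL^{O(d)}$ operations, which represents a vector $\hat{\mathbf f}$ depending only on the current input, with*

$$\|\hat{\mathbf f}-K(I+WK)^{-1}b\|_\infty\le2^{-L}.$$

*It supports the following operations.*

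1. *Changing one pair $(w_i,b_i)$, or reading one entry $\hat{\mathbf f}_i$, costs $L^{O(d)}$.*
2. *Given $\theta>0$ and two copies whose inputs agree outside a given set $S$, one can list the sites $i\notin S$ with $w_i(\hat{\mathbf f}_i-\hat{\mathbf f}'_i)^2>\theta$, at cost*

$$\Big(1+|S|+\theta^{-1}\sum_{i\notin S}w_i(\hat{\mathbf f}_i-\hat{\mathbf f}'_i)^2\Big)L^{O(d)}.$$

The proof is in Appendix D. By Theorem 2, the conditional mean of $F_j$ near a cell is, up to a negligible error, an affine function of $F_{j-1}$ near its parent. The structure stores this tree of affine maps. An update can change all $N$ fitted values, but it changes only $L^{O(d)}$ maps.

## 4 Training in Nearly Linear Time: Main Results

**Theorem 4.** *Let $\kappa$ be admissible and $k(x,y)=\kappa(|x-y|/h)$, with $0<h\le1$. Let $x_1,\dots,x_N\in[0,1]^d$ be arbitrary. Let the losses $\ell_i:\mathbb R\to\mathbb R$ be convex and $U$-Lipschitz, with $U\ge1$, and let $0<\varepsilon\le1$. A deterministic algorithm computes $u\in\mathbb R^N$ such that $f=\sum_iu_ik(x_i,\cdot)$ satisfies*

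$$P(f)\le\min_{\mathcal H}P+\varepsilon ,$$

*together with all values $f(x_i)$ to accuracy $\varepsilon$. It uses*

$$N\Big(d+\log\frac{2NU}{h\varepsilon}\Big)^{O(d)}$$

*operations. The implied constants depend only on $\kappa$.*

The proof is in Appendix E. The theorem covers hinge and logistic classification, as well as support vector, quantile and Huber regression. The losses are accessed only through their values. By strong convexity, $f$ is within $\sqrt{2\varepsilon}$ of the exact minimizer in $\mathcal H$, and hence uniformly. Predictions at test points are obtained by including these points with zero loss.

The usual SVM also has an unpenalized intercept.

**Corollary 5.** *The same bound holds for minimizing, to accuracy $\varepsilon$,*

$$\tfrac12\|f\|_{\mathcal H}^2+U\sum_i\max\big(0,1-y_i(f(x_i)+z)\big)\qquad\text{over }f\in\mathcal H,\ z\in\mathbb R .$$

**Dependence on the dimension.** Suppose that $\log(U/h\varepsilon)$ is polylogarithmic in $N$. The cost is then $N\,\mathrm{polylog}\,N$ for fixed $d$, and $N^{1+o(1)}$ for $d=o(\log N/\log\log N)$.

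The hard instances of Backurs, Indyk and Schmidt (2017) have Gaussian kernels, points in $\{0,1\}^d$ with $d=\omega(\log N)$, and accuracy $\exp(-\omega(\log^2N))$. Apart from the difference between real and bit operations, the two ranges of dimension are therefore separated only by a factor of order $\log\log N$.

## 5 Discussion

In low dimension, high-accuracy training of a kernel machine requires neither a low-rank matrix nor a smooth loss. The nonsmooth problem reduces to nearly linearly many changes of one observation in a regression, and each change is local at every scale.

The result is asymptotic. The exponents have not been optimized and are too large for direct use. We count real arithmetic operations and do not give a rounding analysis. Two questions remain: whether the factor $\log\log N$ in the dimension can be removed, and whether the ambient dimension can be replaced by an intrinsic one.

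## A Organization of the Appendices

Appendix B gives the algorithm for hinge losses. Appendices C, D and E prove the results of Sections 2, 3 and 4 respectively. We use $L\ge L_0$ throughout to absorb universal constants.

## B Training Algorithm

The input is a problem with losses (2) and an $L$-mixture kernel, where $L\ge\max(L_0,d)$ and $8N,\,U,\,1/\varepsilon\le2^L$. We use Theorem 3 with parameter $10L$. We keep one current copy of the structure and $L$ delayed copies, numbered $0,\dots,L-1$. To *read* site $i$ means to set $\hat\alpha_i=\beta_i-c_i\hat{\mathbf f}_i/H_i$ from the current copy. The estimated deviations are kept in a priority queue.

1. Set $\mu=2^{4L}$. Set $a_i=1/2$ and $\mu_i=\mu$ for all $i$.
2. While $\mu>\varepsilon/(8N)$:
   - Build all copies on the current state and read all sites.
   - Run a sweep at level $\mu$. After update number $\tau$, update the current copy and call Refresh$(\tau)$.
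   - Set $\mu\leftarrow(1-\delta^2)\mu$.
3. Read all sites and clip $\hat\alpha$ to $[0,1]^N$. Return $u_i=c_i\hat\alpha_i$ and $\hat{\mathbf f}$.

Refresh$(\tau)$ does the following for each $q<L$ such that $2^q$ divides $\tau$.

- Let $S$ be the set of sites changed by the last $2^q$ updates.
- Compare the current copy with copy $q$, which holds the state at time $\tau-2^q$, using the threshold $\theta=\mu\delta^4$.
- Read the listed sites and the sites of $S$. Bring copy $q$ up to date.

## C Proof of Theorem 1

### C.1 Barrier estimates

From $\phi''(a)=a^{-2}+(1-a)^{-2}$ we get $|\phi'|\le(\phi'')^{1/2}$ and $|\phi'''|\le2(\phi'')^{3/2}$. Thus $(\phi'')^{-1/2}$ is $1$-Lipschitz. It is also at most $\min(a,1-a)$.

Suppose that $\phi''(a_i)^{1/2}|t-a_i|\le4\delta$. Then $t\in(0,1)$, and $(\phi'')^{-1/2}$ stays within a factor $1\pm4\delta$ of its value at $a_i$ on the segment from $a_i$ to $t$. For $\mu_i\in\{\mu,(1-\delta^2)\mu\}$, Taylor's formula and $|\phi'|\le(\phi'')^{1/2}$ give

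$$|s_i(t)/\mu-\phi'(t)|\le C\delta^2\phi''(t)^{1/2}.\tag{7}$$

Define a metric on $(0,1)$ by

$$\rho(t,t')=\min\Big(1,\Big|\int_t^{t'}(\phi'')^{1/2}\Big|\Big).$$

Let $g=\phi''(t)^{1/2}|t-t'|$ and $0\le\lambda\le1$. By the Lipschitz property, $\phi''(t+\lambda(t'-t))^{1/2}|t-t'|$ is at least $g/(1+\lambda g)$. If $g<1$, it is at most $g/(1-\lambda g)$. Integration over $\lambda$ gives

$$(\phi'(t)-\phi'(t'))(t-t')\ge\frac{g^2}{1+g},\qquad\tfrac12\min(1,g)\le\rho(t,t')\le2\min(1,g).\tag{8}$$

In particular, suppose that site $i$ has the same anchor in two safe states with solutions $\alpha,\bar\alpha$, and that its deviations differ by at least $\lambda>0$. Then

$$\rho(\alpha_i,\bar\alpha_i)\ge\lambda/4.\tag{9}$$

### C.2 Technical lemmas

In this subsection all levels belong to $\{\mu,(1-\delta^2)\mu\}$. Bars denote the quantities of a second state.

**Lemma 6.** *Suppose that all deviations are at most $3\delta$ and that the estimates are accurate. After an update of site $i$, its deviation is at most $3\zeta$. Every other deviation changes by at most $C\delta^2$.*

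*Proof.* The new anchor $\bar a_i=\hat\alpha_i$ satisfies $\phi''(a_i)^{1/2}|\bar a_i-a_i|\le3\delta+\zeta\le4\delta$. Hence $\bar a_i\in(0,1)$ and $\phi''(\bar a_i)^{1/2}|\alpha_i-\bar a_i|\le2\zeta$.

We can therefore apply (7) at $t=\alpha_i$ to both $s_i$ and $\bar s_i$. The difference $\chi=\bar s_i(\alpha_i)-s_i(\alpha_i)$ satisfies $|\chi|\le C\delta^2(\mu\bar H_i)^{1/2}$.

Let $\Delta=\bar\alpha-\alpha$. By (4), the vector $(A+\mathrm{diag}\,\bar H)\Delta$ equals $-\chi$ in coordinate $i$ and vanishes elsewhere. Since $A\succeq0$, we obtain $\sum_{i'}\bar H_{i'}\Delta_{i'}^2\le|\chi||\Delta_i|$. It follows that

$$\sum_{i'}\bar H_{i'}\Delta_{i'}^2\le\chi^2/\bar H_i\le C\mu\delta^4 .$$

Thus $\phi''(\bar a_{i'})^{1/2}|\Delta_{i'}|\le C\delta^2$ for every $i'$. Since $C\delta^2\le\zeta$, both claims follow. ∎

**Lemma 7.** *If two safe states agree outside a set $S$, then*

$$\sum_i\rho(\alpha_i,\bar\alpha_i)^2+\sum_{i\notin S}\phi''(a_i)(\alpha_i-\bar\alpha_i)^2\le C\delta^4|S| .$$

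*Proof.* Let $\Delta=\alpha-\bar\alpha$. Subtracting the two equations (4) and using $A\succeq0$ gives

$$\sum_i\Delta_i\,\frac{s_i(\alpha_i)-\bar s_i(\bar\alpha_i)}{\mu}\le0 .$$

For $i\notin S$, the summand is at least $\frac12\phi''(a_i)\Delta_i^2$. Moreover $\rho(\alpha_i,\bar\alpha_i)^2\le8\phi''(a_i)\Delta_i^2$ by (8).

For $i\in S$, let $g=|\Delta_i|\max(\phi''(\alpha_i),\phi''(\bar\alpha_i))^{1/2}$. By (7) and (8), the summand is at least

$$\frac{g^2}{1+g}-C\delta^2g\ \ge\ \tfrac14\min(1,g)^2-C^2\delta^4\ \ge\ \tfrac1{16}\rho(\alpha_i,\bar\alpha_i)^2-C^2\delta^4 .$$

The first inequality uses $g^2/(1+g)\ge g^2/2$ for $g\le1$, and $g^2/(1+g)\ge g/2$ for $g>1$. Summing over $i$ concludes the proof. ∎

Write $\alpha^\tau$ for the solution at time $\tau$. The next lemma uses the dyadic argument of Rademacher and Menshov.

**Lemma 8.** *Suppose that all states in a time interval of length $n\le4N$ are safe. For each site $i$, let $\mathcal I_i$ be a family of disjoint subintervals. Then*

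$$\sum_i\sum_{[\tau',\tau]\in\mathcal I_i}\rho(\alpha_i^{\tau'},\alpha_i^\tau)^2\le CL^2\delta^4n .$$

*Proof.* Split each subinterval into at most $2L$ dyadic intervals, and apply the triangle and Cauchy–Schwarz inequalities. Each dyadic interval is used at most once per site. The left side is therefore at most

$$2L\sum_{[\tau',\tau]\text{ dyadic}}\ \sum_i\rho(\alpha_i^{\tau'},\alpha_i^\tau)^2,$$

where the dyadic intervals are contained in the given interval. By Lemma 7, the inner sum is at most $C\delta^4(\tau-\tau')$. There are at most $L$ dyadic lengths, and the intervals of each length have total length at most $n$. ∎

### C.3 Conclusion of the proof

**Safety.** Let $D_\tau$ be the largest deviation at time $\tau$. We claim that $D_\tau\le3\delta$ at every time $\tau\le4N$ reached by the sweep. Otherwise, let $T\le4N$ be the first time with $D_T>3\delta$. Lemma 6 applies to the first $T$ updates, so the states at times $0,\dots,T$ are safe.

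For $m=0,\dots,L$, set $\lambda_m=2\delta+m\delta/L$. Let $\tau_m$ be the last time before $T$ at which $D_\tau\le\lambda_m$. It exists because $D_0\le2\delta$. Set $n_m=T-\tau_m\ge1$. We show that $n_{m+1}\le n_m/2$.

Take $\tau$ with $\tau_{m+1}\le\tau<T$. Then $D_{\tau+1}>\lambda_{m+1}$, and Lemma 6 gives

$$D_\tau>\lambda_{m+1}-C\delta^2>\delta+\zeta .$$

Scheduled updates are only made from states whose deviations are at most $\delta+\zeta$. The update made from the state at time $\tau$ is therefore a repair. Its site $i$ maximizes the estimated deviation, so its true deviation at time $\tau$ is at least

$$D_\tau-2\zeta\ge\lambda_m+\frac{\delta}{2L}.$$

Here we used $\delta/L=L^{-4}$, $\zeta=5L^{-5}$ and $\delta^2=L^{-6}$.

Let $\tau'$ be the later of $\tau_m$ and the time just after the previous update of $i$, if there is one. At time $\tau'$ the deviation of $i$ is at most $\lambda_m$, by the definition of $\tau_m$ or by Lemma 6. Its anchor is constant on $[\tau',\tau]$. Hence (9) gives $\rho(\alpha_i^{\tau'},\alpha_i^\tau)\ge\delta/(8L)$.

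We have obtained $n_{m+1}$ subintervals of $[\tau_m,T]$, and those belonging to the same site are disjoint. Lemma 8 yields

$$n_{m+1}\,\frac{\delta^2}{64L^2}\le CL^2\delta^4n_m .$$

Thus $n_{m+1}\le64CL^{-2}n_m\le n_m/2$. It follows that $1\le n_L\le4N2^{-L}<1$, a contradiction.

**Number of updates.** Suppose that the sweep makes $4N$ updates. At most $N$ of them are scheduled, and at most $N$ are the first update of their site. At least $2N$ are thus repairs of a site which was updated earlier in the sweep.

Since that site's previous update, its deviation has grown from at most $3\zeta$ to at least $\delta-\zeta$. By (9) and Lemma 8,

$$2N(\delta/8)^2\le CL^2\delta^4\cdot4N,$$

which is false for $L\ge L_0$. The sweep therefore ends earlier. At its end all estimated deviations are at most $\delta$ and all levels equal $(1-\delta^2)\mu$, so the state is centered.

**Duality gap.** In a state centered at level $\mu$, Appendix C.1 gives $\alpha\in(0,1)^N$. By (7) and $\phi''(t)^{1/2}\le1/t+1/(1-t)$,

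$$-\frac{2\mu}{\alpha_i}\le s_i(\alpha_i)\le\frac{2\mu}{1-\alpha_i}.$$

Since $(e-A\alpha)_i=s_i(\alpha_i)$, each term of (3) is at most $2\mu$. ∎

## D Proofs of Section 3

### D.1 Proof of Theorem 2

Fix $\omega\in\mathbb R^d$ with $|\omega|=1/(2\sigma\sqrt L)$. Let $\Theta=\mathrm{diag}(e^{\langle\omega,x_i\rangle})$ and $K^\omega=\Theta K'\Theta^{-1}$. The entries of $K^\omega$ lie between $0$ and $e^{\sigma^2|\omega|^2/2}\le2$, so $\|K^\omega\|\le2N$.

For $\xi\sim\mathcal N(0,I_d)$ and $z\in\mathbb R^d$, the Gaussian characteristic function gives

$$e^{-|z|^2/2\sigma_m^2}\cosh\langle\omega,z\rangle=e^{\sigma_m^2|\omega|^2/2}\,\mathbb E\big[\cos(\sigma_m\langle\omega,\xi\rangle)\cos(\langle\xi,z\rangle/\sigma_m)\big].$$

The left side, summed with weights $\pi_m$, gives the symmetric part of $K^\omega$. For real $y$ we therefore have

$$y^\top K^\omega y=\sum_m\pi_me^{\sigma_m^2|\omega|^2/2}\,\mathbb E\Big[\cos(\sigma_m\langle\omega,\xi\rangle)\,\Big|\sum_iy_ie^{\mathrm i\langle\xi,x_i\rangle/\sigma_m}\Big|^2\Big].$$

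The cosine can be negative only if $\sigma|\langle\omega,\xi\rangle|>\pi/2$. This event has probability at most $2e^{-\pi^2L/2}$. Hence

$$y^\top K^\omega y\ge-4Ne^{-\pi^2L/2}|y|^2\ge-2^{-L-1}|y|^2 .$$

The matrix $Z=I+W^{1/2}K^\omega W^{1/2}$ thus satisfies $y^\top Zy\ge|y|^2/2$, so $\|Z^{-1}\|\le2$. Consequently

$$\Theta(I+WK')^{-1}\Theta^{-1}=(I+WK^\omega)^{-1}=I-W^{1/2}Z^{-1}W^{1/2}K^\omega$$

has norm at most $1+4N2^L\le2^{2L+3}$. Taking the entry $(i,i')$, with $\omega$ in the direction of $x_i-x_{i'}$, proves the theorem. ∎

### D.2 Exact recursions across scales

The rest of this appendix proves Theorem 3. Set

$$p=r=L^5,\qquad\Gamma=2^{L^2},\qquad\eta=2^{-L^4}.$$

At level $j\in\{0,\dots,L\}$, partition $[0,1]^d$ into dyadic cells of side $2^{-j}$, and keep only those which contain a data point. The *distance* between two cells of one level is the sup-norm distance between their integer indices. Cells are stored in balanced search trees.

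Each cell carries a tensor grid of $p^d$ Chebyshev nodes. We use three matrices.

- $\Phi_j$ maps values at the nodes of level $j$ to the values of the piecewise polynomial interpolant at the data points.
- $R_j$ evaluates the interpolant of level $j-1$ at the nodes of level $j$, so that $\Phi_{j-1}=\Phi_jR_j$.
- $B_j\succeq0$ is the matrix of $k_j$ on the nodes of level $j$. Its entries are computed when needed.

Let $\tilde K_j=\Phi_jB_j\Phi_j^\top$. The $p$-th derivative of $k_j$ in any one coordinate is at most $2^{jp}p!$ in absolute value. Chebyshev interpolation in that coordinate therefore has error at most $2\cdot4^{-p}$, and its Lebesgue constant is at most $p$. Interpolating the $2d$ coordinates in turn gives

$$|k_j(x_i,x_{i'})-(\tilde K_j)_{ii'}|\le4d\,p^{2d}4^{-p}\le2^{-p}.\tag{10}$$

For $-1\le j\le L$, let $E_j=(I+W\sum_{j'>j}\tilde K_{j'})^{-1}$, so that $E_L=I$. For $j\ge0$, define

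$$M_j=\Phi_j^\top E_jW\Phi_j,\qquad m_j=\Phi_j^\top E_jb,\qquad\Sigma_j=B_j(I+M_jB_j)^{-1}.$$

The matrix $\Sigma_j$ is the covariance of the $j$-th factor in (6), for the interpolated kernel.

For any $K'\succeq0$, the matrix

$$(I+WK')^{-1}W=W^{1/2}(I+W^{1/2}K'W^{1/2})^{-1}W^{1/2}$$

is positive semidefinite. Hence $M_j\succeq0$. For any $M,B\succeq0$, the matrix $I+MB$ is invertible, and

$$\|B(I+MB)^{-1}\|\le\|B\|,\qquad\|(I+MB)^{-1}\|\le1+\|M\|\|B\|.\tag{11}$$

Indeed, $B(I+MB)^{-1}=B^{1/2}(I+B^{1/2}MB^{1/2})^{-1}B^{1/2}$, and $(I+MB)^{-1}=I-MB(I+MB)^{-1}$.

Finally, let $\tilde u=E_{-1}b$. Define $v_j=R_jv_{j-1}+B_j\Phi_j^\top\tilde u$, with the convention $R_0v_{-1}=0$. Then $\Phi_jv_j=\sum_{j'\le j}\tilde K_{j'}\tilde u$.

**Lemma 9.** *For $1\le j\le L$,*

$$M_{j-1}=R_j^\top(M_j-M_j\Sigma_jM_j)R_j,\qquad m_{j-1}=R_j^\top(m_j-M_j\Sigma_jm_j).\tag{12}$$

*For $0\le j\le L$,*

$$v_j=R_jv_{j-1}+\Sigma_j(m_j-M_jR_jv_{j-1}),\tag{13}$$

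$$\Sigma_j=B_j-B_j\,\Phi_j^\top E_{j-1}W\Phi_j\,B_j.\tag{14}$$

*Proof.* Multiply the resolvent identity $E_j-E_{j-1}=E_jW\Phi_jB_j\Phi_j^\top E_{j-1}$ on the left by $\Phi_j^\top$. This gives

$$\Phi_j^\top E_{j-1}=(I+M_jB_j)^{-1}\Phi_j^\top E_j.\tag{15}$$

Together with $(I+M_jB_j)^{-1}=I-M_j\Sigma_j$ and $\Phi_{j-1}=\Phi_jR_j$, this proves (12).

The definition of $\tilde u$ can be rewritten as $\tilde u=E_{j-1}(b-W\Phi_jR_jv_{j-1})$. Applying $B_j\Phi_j^\top$ and using (15) proves (13).

Equation (14) follows from (15) and $(I+M_jB_j)^{-1}=I-(I+M_jB_j)^{-1}M_jB_j$. ∎

**Lemma 10.** *The dimensions and norms of $\Phi_j,R_j,B_j,M_j,\Sigma_j,m_j,v_j$ are at most $\Gamma$. Entries of $M_j$ and $\Sigma_j$ between cells at distance greater than $r$ are at most $\eta$ in absolute value. Furthermore, $\|\Phi_Lv_L-K(I+WK)^{-1}b\|_\infty\le\eta$.*

*Proof.* All dimensions are at most $Np^d$. The entries of $B_j$ are at most $1$. The entries of $\Phi_j$, and of any product $R_j\cdots R_{j'}$, are values of Lagrange polynomials in their own cell, so they are bounded by $p^d$. By (10) and (11), $\|E_j\|\le2^{O(L)}$ and $\|\Sigma_j\|\le\|B_j\|$. Since $d\le L$, all the listed quantities are at most $2^{O(L\log L)}\le\Gamma$.

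By (10), (11) and the resolvent identity, replacing the interpolated kernels by the exact ones changes each $E_j$ by at most $2^{O(L)-p}$. With (10), this proves the last claim.

There is only one cell at level $0$, so for the decay we take $j\ge1$. Points in cells at distance greater than $r/3$ are at least $(r/3-1)2^{-j}$ apart. Theorem 2 with $\sigma=2^{1-j}$, and the preceding paragraph, bound the corresponding entries of $E_j$ and $E_{j-1}$ by $\exp(-L^{4.5}/20)$. The corresponding entries of $B_j$ satisfy the same bound, by Gaussian decay.

This proves the claim for $M_j$, since $\Gamma^{O(1)}\exp(-L^{4.5}/20)\le\eta$. In the product in (14), between cells at distance greater than $r$, one of the three factors spans a distance greater than $r/3$. The claim for $\Sigma_j$ follows. ∎

### D.3 Local computation

We index block rows and columns by cells. The matrix $M_L=\Phi_L^\top W\Phi_L$ is block diagonal. Start from $\hat M_L=M_L$ and $\hat m_L=m_L=\Phi_L^\top b$, and proceed from fine to coarse levels.

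For a cell $Q$ of level $j$, let $\Omega$ be the set of cells within distance $2r$ of $Q$. Define block row $Q$ of $\hat\Sigma_j$ as

$$(B_j)_{Q\Omega}\big(I+(\hat M_j)_{\Omega\Omega}(B_j)_{\Omega\Omega}\big)^{-1},\tag{16}$$

extended by zero. Define $\hat M_{j-1}$ and $\hat m_{j-1}$ by (12) with hats, and delete the blocks of $\hat M_{j-1}$ at distance greater than $r$. Then define $\hat v_j$ by (13) with hats, and set $\hat{\mathbf f}=\Phi_L\hat v_L$.

To bound the error, let

$$\epsilon_j=\max\big(\eta,\ \|\hat M_j-M_j\|,\ |\hat m_j-m_j|\big).$$

We drop the index $j$ from the matrices. Block row $Q$ of the identity $\Sigma(I+MB)=B$ reads

$$\Sigma_{Q\Omega}+\sum_{Q',Q''}\Sigma_{QQ'}M_{Q'Q''}B_{Q''\Omega}=B_{Q\Omega}.$$

If $Q'$ or $Q''$ lies outside $\Omega$, then one of the first two factors spans a distance greater than $r$. By Lemma 10,

$$\big\|\Sigma_{Q\Omega}(I+M_{\Omega\Omega}B_{\Omega\Omega})-B_{Q\Omega}\big\|\le\Gamma^{O(1)}\eta .$$

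Principal submatrices of $M$ and $B$ are positive semidefinite, so (11) gives $\|(I+M_{\Omega\Omega}B_{\Omega\Omega})^{-1}\|\le2\Gamma^2$. If $\epsilon_j\le\Gamma^{-4}$, the inverse in (16) therefore exists, and differs from this one by at most $\Gamma^{O(1)}\epsilon_j$. The entries of row $Q$ of $\Sigma$ outside $\Omega$ are at most $\eta$. Hence

$$\|\hat\Sigma_j-\Sigma_j\|\le\Gamma^{O(1)}\epsilon_j .$$

By (12) and Lemma 10, it follows that $\epsilon_{j-1}\le\Gamma^{O(1)}\epsilon_j$. Since $\epsilon_L=\eta$, induction gives $\epsilon_j\le2^{O(L^3)-L^4}\le\Gamma^{-4}$ at all levels.

The $L+1$ steps of (13) amplify these errors by at most another factor $\Gamma^{O(L)}$. With the last claim of Lemma 10, the error in $\hat{\mathbf f}$ is at most $2^{O(L^3)-L^4}\le2^{-L}$.

### D.4 The tree of affine maps

**Stored quantities.** We store $\hat M_j$, $\hat m_j$ and $\hat\Sigma_j$, but not $\hat v_j$. For a cell $Q$ of level $j$, let $z_Q$ be the restriction of $\hat v_j$ to the cells within distance $4r$ of $Q$. Its dimension is $L^{O(d)}$.

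The matrices $\hat\Sigma_j$ and $\hat M_j$ have ranges $2r$ and $r$. By (13), $z_Q$ thus depends on $R_j\hat v_{j-1}$ only within distance $7r$ of $Q$. The parents of these cells lie within $7r/2+1\le4r$ of the parent of $Q$. Hence $z_Q$ is an affine function of the parent's vector. This map depends only on the rows of $\hat M_j$ and $\hat m_j$ within distance $6r$ of $Q$. We store these maps, and the vector at the root.

Below each cell of level $L$, attach a balanced binary tree whose leaves are the sites in that cell. Internal edges carry the identity. The edge into leaf $i$ evaluates the interpolant at $x_i$, and so produces $\hat{\mathbf f}_i$. The whole tree has depth $O(L)$ and degree at most $2^d$. Reading $\hat{\mathbf f}_i$ means applying the maps along one path.

At each node we also store a matrix $G$. At leaf $i$ it is $w_i$. At any other node it is the sum, over the children, of $T^\top G_{\rm child}T$, where $T$ is the linear part of the map to the child. If the vector at a node changes by $\Delta$ while its subtree is unchanged, then

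$$\Delta^\top G\Delta=\sum_{i\text{ below the node}}w_i(\hat{\mathbf f}_i-\hat{\mathbf f}_i')^2.\tag{17}$$

There are $O(NL)$ nodes. Each block row, map or matrix $G$ takes $L^{O(d)}$ operations to compute. This gives the construction cost.

**Updates.** Changing $(w_i,b_i)$ changes one term in one block of $\hat M_L$ and $\hat m_L$. We claim that at every level, the changed rows of $\hat M_j$ and $\hat m_j$ lie within distance $4r$ of the cell containing $x_i$.

Indeed, row $Q$ of $\hat M_j\hat\Sigma_j\hat M_j$ and of $\hat M_j\hat\Sigma_j\hat m_j$ depends only on the rows of $\hat M_j$ and $\hat m_j$ within $3r$ of $Q$. The changes therefore stay within distance $7r$. After passing to parents they stay within $7r/2+1\le4r$.

Call a node *marked by $i$* if it is a cell within distance $10r$ of the cell of $x_i$ at its level, or if it lies on the path to leaf $i$. There are $L^{O(d)}$ such nodes, and the parent of a marked node is marked. Only their block rows, incoming maps and matrices $G$ can change. We recompute these from the leaves upwards.

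**Comparison.** Mark the nodes marked by some $i\in S$. Descend from the root, carrying the vectors of both copies. Always expand a marked node. Expand an unmarked node only if the difference $\Delta$ of the two vectors satisfies $\Delta^\top G\Delta>\theta$. Report the unmarked leaves which pass this test.

The subtree of an unmarked node is identical in both copies and contains no site of $S$. By (17), the procedure reports exactly the required sites. At each depth, the expanded unmarked nodes have disjoint sets of leaves. Their number is thus at most $\theta^{-1}\sum_{i\notin S}w_i(\hat{\mathbf f}_i-\hat{\mathbf f}_i')^2$. This completes the proof of Theorem 3. ∎

## E Proofs of Section 4

### E.1 Admissible kernels

**Lemma 11.** *For each fixed $\nu>0$, the Matérn profile of order $\nu$ and the rational quadratic profile $(1+z^2)^{-\nu}$ are admissible.*

*Proof.* Up to a fixed rescaling of $z$, the two profiles are constant multiples of

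$$\int_{\mathbb R}\exp(\nu y-e^y-z^2e^{-y}/4)\,dy\qquad\text{and}\qquad\int_{\mathbb R}\exp(\nu y-e^y-z^2e^{y})\,dy .$$

On the strip $|\mathrm{Im}\,y|\le\pi/3$, both integrands are analytic. They are bounded there by $\exp(\nu\,\mathrm{Re}\,y-e^{\mathrm{Re}\,y}/2)$, uniformly in real $z$.

We use the following result (Trefethen and Weideman, 2014, Theorem 5.1). Suppose that a function is analytic in $|\mathrm{Im}\,y|<a$, tends uniformly to zero at infinity there, and has $L^1$ norm at most $M$ on each horizontal line. Then the trapezoidal rule with step $s$ has error at most $2M/(e^{2\pi a/s}-1)$.

A step of order $1/t$ and a truncation to $|y|=O(t)$ therefore give error at most $2^{-t-2}$. The resulting sum has $O(t^2)$ Gaussian terms, with positive weights and widths at least $2^{-O(t)}$. Its total weight is its value at $z=0$. Dividing by this value leaves an error of at most $2^{-t}$. ∎

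### E.2 Proof of Theorem 4 for hinge losses

Consider losses (2). Replace $k$ by a mixture with uniform error at most $\varepsilon/(8N^2U^2)$. This is an $L$-mixture for some $L=(d+\log(2NU/h\varepsilon))^{O(1)}$ which satisfies the requirements of Appendix B. We run that algorithm.

**Initial state.** Since $\phi'(1/2)=0$ and $\phi''(1/2)=8$, equation (4) reads $(A+8\mu I)(\alpha-a)=e-Aa$. The right side has norm at most $2N^{3/2}U^2$. With $\mu=2^{4L}$, all deviations are at most $2^{-L/2}\le\delta$. The state is centered.

**Size of the inputs.** All levels are at least $\varepsilon/(16N)\ge2^{-2L-1}$. Since $H_i\ge8\mu_i$, we have $w_i\le2^{4L}$. In a safe state, $\alpha\in(0,1)^N$ and $\beta_i=\alpha_i+(A\alpha)_i/H_i$, so $|b_i|\le2^{6L}$. Theorem 3 therefore applies with parameter $10L$. Immediately after site $i$ is read,

$$\phi''(a_i)^{1/2}|\hat\alpha_i-\alpha_i|=(w_i/\mu_i)^{1/2}|\hat{\mathbf f}_i-\mathbf f_i|\le2^{-7L}.\tag{18}$$

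**Accuracy of the estimates.** Suppose that the states up to time $\tau\le4N$ are safe. If two of them agree at site $i$, then (5) gives

$$\phi''(a_i)(\alpha_i-\bar\alpha_i)^2=(w_i/\mu_i)(\mathbf f_i-\bar{\mathbf f}_i)^2.\tag{19}$$

Let $\tau'\le\tau$ be the last time at which $i$ was read. Split $[\tau',\tau]$ into at most $2L$ dyadic intervals. Site $i$ was not read at the end of any of them. It was therefore neither updated during the interval nor listed by the corresponding comparison.

By (18), (19) and the choice $\theta=\mu\delta^4$, the quantity $\phi''(a_i)^{1/2}\alpha_i$ changes by at most $2\delta^2$ across each interval. The error at time $\tau$ is at most $4L\delta^2+2^{-7L}\le\zeta$. This is the hypothesis of Theorem 1, which thus applies to all sweeps in turn.

**Cost.** Consider a comparison over $2^q$ updates. Lemma 7, (18) and (19) give

$$\sum_{i\notin S}w_i(\hat{\mathbf f}_i-\hat{\mathbf f}'_i)^2\le C\mu\delta^42^q+8\mu N2^{-14L}\le C'2^q\theta .$$

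The comparison thus lists $O(2^q)$ sites. Together with the readings and the update of copy $q$, it costs $2^qL^{O(d)}$. There are at most $4N/2^q$ such comparisons in a sweep. Summing over $q<L$ and over the $O(L^7)$ sweeps gives $NL^{O(d)}$ operations.

**Output.** By Theorem 1, the last solution satisfies $\mathrm{gap}(\alpha)\le\varepsilon/4$ for the mixture. On $[0,1]^N$, changing the kernel entries by at most $\epsilon$ changes the gap by at most $2N^2U^2\epsilon$. The gap for $k$ is therefore at most $\varepsilon/2$.

Replacing $\alpha$ by the clipped $\hat\alpha$ changes $P(f_\alpha)$ by at most $2N^2U^22^{-7L}\le\varepsilon/4$. Hence $f_{\hat\alpha}$ is an $\varepsilon$-minimizer. The returned values differ from $f_{\hat\alpha}(x_i)$ by at most

$$2^{-10L}+NU2^{-7L}+\varepsilon/(8NU)\le\varepsilon .$$

The output also satisfies $|u_i|\le|c_i|$. ∎

### E.3 Proof of Theorem 4 for convex losses

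We solve a short sequence of piecewise linear problems. Such reductions are classical in separable convex optimization (Hochbaum and Shanthikumar, 1990).

The minimizer of (1) has the form $f^\star=-\sum_ig_ik(x_i,\cdot)$, where $g_i$ is a subgradient of $\ell_i$. Hence $|f^\star|\le NU$ everywhere, and $P(0)-P(f^\star)\le N^2U^2$.

Let $\epsilon=\varepsilon/(16NU)$. Suppose that we have a function $f$ with $|f|\le2NU$, and numbers $t_i$ with $|t_i-f(x_i)|\le\epsilon$. Initially $f=0$ and $t_i=0$.

**A piecewise linear majorant.** Let $n$ be the least integer with $2^n\epsilon\ge4NU$. Let $\bar\ell_i$ interpolate $\ell_i$ linearly at the knots $t_i$ and $t_i\pm2^q\epsilon$, for $0\le q\le n$. Extend it with slope $-U$ on the left and $U$ on the right. Then $\bar\ell_i$ is convex and $U$-Lipschitz, and $\bar\ell_i\ge\ell_i$.

Splitting at a minimizing knot writes $\bar\ell_i$ as a constant plus $O(n)$ terms of the form (2). Their slopes have absolute values summing to $2U$, and their offsets are $O(NU^2)$.

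Let $\bar P\ge P$ be the objective with losses $\bar\ell_i$. By Appendix E.2, applied with repeated points, we can compute an $\epsilon$-minimizer $f^+$ of $\bar P$ and its values to accuracy $\epsilon$. The bound on its coefficients gives $|f^+|\le2NU$.

**Progress.** Let $z=f^\star(x_i)-t_i$, so that $|z|\le4NU$. If $|z|\ge\epsilon$, there is a knot $t_i+\lambda z$ with $1/2\le\lambda\le1$. Convexity of $\bar\ell_i$, and then of $\ell_i$, gives

$$\bar\ell_i(t_i+z/2)-\ell_i(t_i)\le\frac{\ell_i(t_i+\lambda z)-\ell_i(t_i)}{2\lambda}\le\frac{\ell_i(t_i+z)-\ell_i(t_i)}2 .$$

If $|z|<\epsilon$, the inequality between the outer terms holds up to $U\epsilon$, by the Lipschitz property. Replacing $t_i$ by $f(x_i)$ costs another $U\epsilon$. Since the squared norm is convex,

$$\bar P\Big(\frac{f+f^\star}2\Big)\le\frac{P(f)+P(f^\star)}2+2NU\epsilon .$$

Using $P(f^+)\le\bar P(f^+)\le\min\bar P+\epsilon$, we conclude that

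$$P(f^+)-P(f^\star)\le\tfrac12\big(P(f)-P(f^\star)\big)+\varepsilon/4 .$$

After $\lceil\log_2(2N^2U^2/\varepsilon)\rceil$ steps, the error is at most $\varepsilon$. Each step has $O(N\log(2NU/\varepsilon))$ hinge terms, so the total cost is as stated. ∎

### E.4 Proof of Corollary 5

We may restrict to pairs which do at least as well as $(0,0)$. These satisfy $\|f\|_\infty\le\|f\|_{\mathcal H}\le\sqrt{2NU}$. Clipping the intercept to $|z|\le z_0=1+\sqrt{2NU}$ then increases no loss. Set $B=z_0^2/\varepsilon$. Adding the penalty $z^2/(2B)$ raises the optimal value by at most $\varepsilon/2$.

In the space with kernel $k+B$, we have $\|f+z\|^2\le\|f\|_{\mathcal H}^2+z^2/B$. Equality holds when $f=\sum_iu_ik(x_i,\cdot)$ and $z=B\sum_iu_i$. It therefore suffices to solve (1) to accuracy $\varepsilon/2$ with the kernel $k+B$.

Multiplying this objective by $1+B$ gives problem (1) with kernel $(k+B)/(1+B)$ and $(1+B)U$-Lipschitz losses. A constant is a Gaussian of infinite width, so this kernel is admissible, with constants independent of $B$. Since $\log(1+B)=O(\log(2NU/\varepsilon))$, Theorem 4 gives the result. ∎
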